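# Stable lifting: Convergent quadratic reduced models for nonlinear PDEs with an energy estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifting map rewrites a nonlinear PDE as a quadratic one, whose reduced models can be precomputed or inferred from data. Exactness constrains the quadratic equation only on the manifold of lifted states, and a reduced model leaves that manifold. We determine when a lifting can be made stable in all directions. On a periodic domain of any dimension, an evolution system of any order with elementary nonlinearities has a stable, nondegenerate quadratic lifting if and only if its linearization satisfies an energy estimate. The lifted variables may involve derivatives and smoothing. For every stable lifting, the quadratic reduced model predicts smooth solutions with an error that is almost linear in the POD projection error, and it generalizes to unseen trajectories. The result covers the compressible Euler and Navier–Stokes equations. For the Euler equations we give an explicit stable lifting with no auxiliary variables, and we prove that reduced models in the customary specific volume variables can fail to converge.

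## 1. Introduction

A reduced model of a nonlinear PDE should be cheap to evaluate, and it should become accurate as its basis is enriched. Lifting addresses the first requirement. It introduces variables in which the dynamics are quadratic, so that the projected model is a small quadratic ODE [1, 2]. The Lift & Learn method of Qian, Kramer, Peherstorfer and Willcox [3] obtains this ODE from data by operator inference [4, 5]. Their analysis bounds the residual of the fit, but not the error of the predictions, and they list the existence of liftings and the incorporation of stability among their open questions. In this paper, we show that the choice of lifting can decide whether the predictions converge, and that a good choice exists whenever the PDE satisfies an energy estimate.

Existence theory for liftings has been mainly algebraic. It is well developed for ODEs [6, 7]. Olivieri, Pogudin and Kramer [8] prove that polynomial PDEs in one space dimension have quadratic liftings if the new variables may contain derivatives. They leave the stability of the lifted equation open. For ODEs, Cai and Pogudin [9] preserve the stability of equilibria by adding terms that vanish on the lifted manifold; see also [10]. Liftings that preserve a conserved energy are derived for nonlinear wave equations in [11].

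A priori error bounds for Proper Orthogonal Decomposition (POD) models are classical for parabolic problems and incompressible flow [12, 13]. For compressible flow, there are energy-based projections of the isentropic [14] and linearized [15] equations, and entropy stable models that require hyper-reduction [16]. Parish and Rizzi [17] note that none of the models they compare for the nonlinear Euler equations has a stability guarantee or an a priori error bound. We know of no earlier convergence theorem for a polynomial reduced model of the full compressible equations.

Our contributions are:

1. a proof that a stable, nondegenerate quadratic lifting exists if and only if the PDE satisfies an energy estimate (Theorem 1);
2. prediction error bounds for every stable lifting, on training and test trajectories, with constants independent of the data and of the reduced dimension (Theorem 2 and its corollaries); and
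3. a pointwise change of variables that makes the full Euler equations both quadratic and symmetric (Theorem 3), with a counterexample to convergence for the variables used in [3] (Theorem 4).

The construction borrows the stabilizing terms of [9] and imitates Bony's paralinearization [18] with finitely many local functions. The passage from linear stability to convergence follows Strang [19].

Section 2 describes liftings and their reduced models. Section 3 constructs the stable lifting, and Section 4 proves stability and convergence. Section 5 treats hyperbolic systems and the Euler equations.

## 2. Projection-based reduction of lifted PDEs

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$ and $\Lambda=(1-\Delta)^{1/2}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $\|u\|_\sigma=\|\Lambda^\sigma u\|$. Consider
$$\partial_t s=F(s),\qquad s(x,t)\in\mathbb R^{d_s},\tag{1}$$
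where $F$ is a function of the derivatives $(\partial^\alpha s)_{|\alpha|\le h}$, defined when these lie in an open set $\mathcal O$. We may take $h\ge2$.

A *state* is a smooth field $s$ whose derivatives of order at most $h$ lie in $\mathcal O$. A family $\mathcal B$ of states is *bounded* if it is bounded in every $C^j$ and these derivatives stay in a compact subset of $\mathcal O$. Constants, including those implied by $\lesssim$, are uniform on each bounded family.

**Definition 1.** Let $\varphi_1,\dots,\varphi_\ell$ be smooth functions on $\mathcal O$ that include the coordinates, and whose first partial derivatives are polynomials in $\varphi_1,\dots,\varphi_\ell$. A *local function* is a polynomial in some such family and in the derivatives $\partial^\alpha s_i$ with $|\alpha|>h$. We call these variables the *generators*. The *order* of a local function is the highest order of derivative on which it depends.

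Such families are known as Noetherian chains. Any expression built from the coordinates by arithmetic, real powers, exponentials, logarithms and trigonometric functions, without meeting a singularity in $\mathcal O$, is local. Any finite set of local functions has a common set of generators. **We assume throughout that $F$ is local.**

A prime denotes linearization. For a local function $\psi$, the linearization $\psi'$ is a differential operator of the same order with local coefficients. The spatial derivatives of $\psi$ and its time derivative $\dot\psi=\psi'F$ are local. By symmetry of second derivatives,
$$(\dot\psi)'=\psi'F'+(\psi')^{\boldsymbol\cdot},\tag{2}$$
where the last dot acts on the coefficients.

**Definition 2.** A *quadratic lifting* of (1) consists of a map
$$\mathcal T(s)=(\Lambda^{-m_1}\psi_1,\dots,\Lambda^{-m_{d_w}}\psi_{d_w}),$$
with local functions $\psi_a$ and even integers $m_a\ge0$, and an operator $Q$, such that:

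1. $s=\chi(\psi_1,\dots,\psi_{d_w})$ for a function $\chi$ that is smooth near the range of $\psi$. This defines the reverse map $\mathcal T^\dagger(w)=\chi((\Lambda^{m_a}w_a)_a)$.
2. Each component of $Q(w)$ is a finite sum of constants and of terms $Mw_a$ and $M(M_1w_a\cdot M_2w_b)$. Here $M,M_1,M_2$ have the form $c\Lambda^\sigma\partial^\alpha$ with $c,\sigma\in\mathbb R$.
3. $\mathcal T'(s)F(s)=Q(\mathcal T(s))$ for every state $s$.

The lifting is *nondegenerate* if each $\psi_a$ has order at most $m_a$ and $\|\mathcal T'(s)\xi\|\gtrsim\|\xi\|$.

The liftings of [3] are pointwise: the $\psi_a$ have order zero and $m_a=0$. We admit derivatives as in [8]. The factors $\Lambda^{-m_a}$ amount to a fixed choice of Sobolev inner product for the POD. Nondegeneracy plays the role of the bounds on the derivatives of $\mathcal T$ and $\mathcal T^\dagger$ in [3].

Snapshot data are described by a probability measure $\mu$ on a bounded family $\mathcal B$, for example the uniform measure on finitely many states. Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ and $u_1,u_2,\dots$ be the eigenvalues and orthonormal eigenfunctions of
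$$\mathcal C=\int\mathcal T(s)\otimes\mathcal T(s)\,d\mu(s).$$
For $\sigma_r>0$, let $P_r$ be the orthogonal projector onto the span of $u_1,\dots,u_r$, and let $\varepsilon_r^2=\sum_{i>r}\sigma_i^2$. The POD-Galerkin model is
$$\frac{dw_r}{dt}=P_rQ(w_r),\qquad w_r(0)=P_r\mathcal T(s(0)).\tag{3}$$
In the coordinates $w_r=\sum_i\hat w_iu_i$ it reads
$$\frac{d\hat{\mathbf w}}{dt}=\hat{\mathbf c}+\hat{\mathbf A}\hat{\mathbf w}+\hat{\mathbf H}(\hat{\mathbf w}\otimes\hat{\mathbf w}).\tag{4}$$

Suppose that (4) is fitted by least squares to values of $P_rQ$ at projected states, and that the data matrix has full column rank. The Galerkin operators have zero residual, so they are the unique solution [5]. In that case all our bounds for (3) are bounds for the learned model.

## 3. Stable liftings for nonlinear PDEs

Section 3.1 defines stability and energy estimates. Section 3.2 proves two algebraic lemmas, and Section 3.3 uses them to build the lifted system.

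### 3.1. Stability and energy estimates

**Definition 3.** A quadratic lifting is *stable* if for each bounded family there is a constant $L$ such that
$$\langle Q'(\mathcal T(s))e,e\rangle\le L\|e\|^2\tag{5}$$
for all $s$ in the family and all smooth fields $e$.

The field $e$ need not be tangent to the lifted manifold. Consequently, every Galerkin projection inherits (5) with the same constant.

Let $\mathcal P^j$ consist of the finite sums of products of multiplications by local functions, derivatives $\partial_i$, and factors $\Lambda^{-2}$, with total order at most $j$. These three kinds of factor have orders $0$, $1$ and $-2$. We use the same symbol for matrices of such operators. The class $\mathcal P^j$ is closed under adjoints, and orders add under composition. Its elements map $H^{\sigma+j}$ to $H^\sigma$ for every real $\sigma$, uniformly on bounded families.

**Definition 4.** Equation (1) *satisfies an energy estimate* if there is a possibly rectangular $R\in\mathcal P^0$ such that, on each bounded family,
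$$\|R\xi\|\gtrsim\|\xi\|,\qquad \langle RF'\xi,R\xi\rangle\le L\|\xi\|^2\tag{6}$$
for some $L\ge0$ and all smooth $\xi$.

This says that the state-dependent norm $\|R\xi\|$ grows at a bounded exponential rate under the linearized flow.

**Example 1.** The following systems satisfy (6) when their coefficients are local.

- First-order systems $\partial_ts=\sum_j A^j(s)\partial_js+f(s)$ with a local symmetrizer $G(s)\succ0$, meaning that each $GA^j$ is symmetric. Take the Cholesky factor $G=R^\top R$ and integrate by parts. The Euler and shallow water equations are of this type.
- Strongly parabolic systems of any order, including fully nonlinear ones. Take $R=I$ and use Gårding's inequality.
- The viscous, heat-conducting compressible Navier–Stokes equations in density, velocity and temperature. Take $R=I$. Density transport is handled by integration by parts. Every other first-order term in $\langle F'\xi,\xi\rangle$ contains a velocity or temperature perturbation and is absorbed by diffusion.
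- Generalized Korteweg–de Vries and semilinear Schrödinger equations, with $R=I$.

### 3.2. Exposing quadratic structure

The first lemma gives exact liftings without regard to stability. For polynomial equations with $d=1$, the existence of such liftings is due to [8].

**Lemma 1.** *Any finite set of nonconstant monomials in the generators is contained in a finite list $y_1,\dots,y_n$ of such monomials with the following properties. The list contains every $\varphi_i$ and every nonconstant divisor of its members. Each $\dot y_a$ equals a polynomial $q_a$ of degree at most two in $y$ and the spatial derivatives of $s$.*

*Proof.* Let $D\ge1$ bound the degrees of the polynomials that express the partial derivatives of the $\varphi_i$. Give each $\varphi_i$ weight $1$. For $|\alpha|>h$, give $\partial^\alpha s_i$ weight $1+D(|\alpha|-h-1)$.

A spatial derivative raises weights by at most $D$. Hence $\partial^\alpha F$ has weight at most $D|\alpha|$ plus a constant. It follows that the time derivative raises the weight of every generator, and therefore of every monomial, by at most a fixed integer $c\ge2$.

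List all nonconstant monomials of weight at most $K$, where $K\ge2c$ is large. Consider a monomial with weight in $(K,K+c]$. If one of its generators has weight at least $c$, that generator is a derivative of $s$, and its cofactor has weight at most $K$. Otherwise the monomial has a divisor with weight in $[c,2c)$, and both this divisor and its cofactor have weight at most $K$. ∎

The second lemma represents an operator so that its dependence on the state is as smoothing as we wish.

**Lemma 2.** *Let $X\in\mathcal P^j$ and let $q>-j$ be an integer. There is $n_0$ such that, for all sufficiently large even $m$,*
$$X\equiv\Lambda^{-m}B\pmod{\mathcal P^{-q}},$$
*where $B$ is a differential operator of order at most $m+j$ whose coefficients are local functions of order at most $n_0$.*

*Proof.* For a differential operator $D$,
$$D\Lambda^{-2}=\Lambda^{-2}D+\Lambda^{-2}[\Lambda^2,D]\Lambda^{-2},$$
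and the last term is one order lower than the others. Use this identity to move all factors $\Lambda^{-2}$ to the left, and repeat on the remainders. After finitely many steps, $X\equiv\Lambda^{-m_0}B_0$ modulo $\mathcal P^{-q}$, with $B_0$ differential of order at most $m_0+j$.

For even $m\ge m_0$, expand $\Lambda^{m-m_0}B_0=\sum_\beta c_\beta\partial^\beta$. Let $B$ consist of the terms with $|\beta|>m-q$. The other terms contribute an element of $\mathcal P^{-q}$. In a retained term, fewer than $j+q$ derivatives have fallen on the coefficients of $B_0$. This bounds the order of $c_\beta$ independently of $m$. ∎

Call a local function $\Phi$ *$m$-affine* if
$$\Phi=\sum_{|\beta|\ge m}d_\beta\,\partial^\beta s+g,\qquad d_\beta\text{ and }g\text{ of order less than }m.\tag{7}$$
If $\psi$ has order at most $i$, then each term in the chain rule expansion of $\partial^\beta\psi$ has at most one factor of order greater than $i+|\beta|/2$. Thus
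$$\partial^\beta\psi\ \text{ is $m$-affine whenever }\ m>i+|\beta|/2.\tag{8}$$

### 3.3. The lifted system

Assume (6). The norm $\|R\xi\|$ depends on the state, whereas the Galerkin inner product is fixed. We introduce a variable $v$ whose linearization is essentially $R$, so that $v$ carries the energy. All other variables are measured in a weak norm and are tied to $v$ by terms that vanish on the lifted manifold.

*The energy variable.* Apply Lemma 2 to $R$ with $q=h+1$, and call the resulting differential operator $E$. Take $m>\max(n_0+h,\,2h)$ and define
$$U=Es,\qquad v=\Lambda^{-m}U,\qquad V=\dot U=\dot Es+EF.$$
Then $U$ has order at most $m$, and $V$ is $m$-affine by (8). The operator $U'-E$ has order at most $n_0$. Together with (2), this gives
$$v'\equiv R\pmod{\mathcal P^{-h-1}},\qquad \Lambda^{-m}V'\equiv RF'\pmod{\mathcal P^0}.\tag{9}$$

*The coupling operators.* Set
$$X_1=\Lambda^2,\qquad X_2=R^*\Lambda^2-(RF')^*.$$
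Both lie in $\mathcal P^h$. Apply Lemma 2 to $X_i\Lambda^{-m}$ with $q=m+1$. We obtain differential operators $B_i$ of order at most $m'$, where the even integer $m'>2m$ is chosen larger than the orders of their coefficients. By (8), $\Phi_i=B_iU$ is $m'$-affine. The operator $\Phi_i'-B_iU'$ has order less than $m'$, so (9) yields
$$\Lambda^{-m'}B_i\Lambda^m\equiv X_i,\qquad \Lambda^{-m'}\Phi_i'\equiv X_iR\pmod{\mathcal P^{-1}}.\tag{10}$$

*The auxiliary variables.* Collect the components of $F$, the coefficients of the $\varphi_i'$ and the $B_i$, and the functions $d_\beta,g$ in the decompositions (7) of $V,\Phi_1,\Phi_2$. Write each as a polynomial in the generators, using no derivative of order above $\max(h,\text{its order})$. Apply Lemma 1 to the monomials that occur, and order the resulting list by increasing degree.

From now on, $v$, $s$ and $y$ are independent unknowns. Each collected function is an affine function of $y$. Substituting these expressions into (7) gives quadratic differential expressions $\widetilde V,\widetilde\Phi_1,\widetilde\Phi_2$ in $(s,y)$. The quadratic expressions
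$$Z_i=\Lambda^{-m'}\big(B_i(y)\Lambda^mv-\widetilde\Phi_i\big),\qquad i=1,2,$$
vanish on the lifted manifold. So do the differences $y_a-Y_a$, where
$$Y_a=\begin{cases}
\partial^\alpha s_i&\text{if }y_a=\partial^\alpha s_i,\ |\alpha|>h,\\[2pt]
\Lambda^{-2}\Big(y_a-\sum_j\partial_j\big(\varphi_i'(y)\,\partial_js\big)\Big)&\text{if }y_a=\varphi_i,\\[2pt]
y_by_c&\text{otherwise, for a fixed factorization with }b,c<a.
\end{cases}$$
The middle case expresses the identity $\varphi_i=\Lambda^{-2}(1-\Delta)\varphi_i$.

*The equations.* Let $o_a$ be the larger of $h$ and the highest order of a derivative appearing in the monomial $y_a$. Put
$$\theta=\frac1{n+1},\qquad\lambda_0=0,\qquad\lambda_a=o_a+a\theta\quad(1\le a\le n).$$
Let $q_0$ be $F$ written in terms of $y$. Choose an even $k$ that exceeds every $o_a$ and the order of every derivative in the $q_a$. The lifted system is
$$\begin{aligned}
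\partial_tv&=\Lambda^{-m}\widetilde V-Z_1,\\
\partial_ts&=q_0+\Lambda^{2k}Z_2,\\
\partial_ty_a&=q_a-\Lambda^{2k-2\lambda_a}(y_a-Y_a).
\end{aligned}\tag{11}$$
Written in the variables
$$w=\mathcal T(s)=(v,\ \Lambda^{-k}s,\ \Lambda^{-k}y),\tag{12}$$
this is a quadratic lifting with a linear reverse map. It depends only on $F$ and $R$ and the choices above. It does not depend on the data, the bounded family or the reduced dimension.

## 4. Stability and convergence analysis

### 4.1. Existence of stable liftings

Linearize (11) at a point of the lifted manifold. Let $e=(e_v,e_0,e_1,\dots,e_n)$ be an arbitrary smooth perturbation of $(v,s,y_1,\dots,y_n)$, and define
$$\nu=e_v-Re_0,\qquad \mathcal N^2=\sum_{a=0}^n\|e_a\|_{-\lambda_a}^2,\qquad \mathcal N_-^2=\sum_{a=0}^n\|e_a\|^2_{-\lambda_a-\theta}.$$

**Lemma 3.** *The following estimates hold:*
$$\|\Lambda^{-m}\widetilde V'e-RF'e_0\|\lesssim\mathcal N,\tag{13}$$
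$$\|Z_i'e-X_i\nu\|\lesssim\|e_v\|+\mathcal N_-,\tag{14}$$
$$\|Y_a'e\|_{-\lambda_a}\lesssim\mathcal N_-.\tag{15}$$

*Proof.* Let $j>h$, and let $\psi$ be a collected function of order less than $j$. Its variation $e_\psi$ is a linear combination of those $e_a$ with $o_a<j$. Since $\lambda_a+\theta\le o_a+1$,
$$\|e_\psi\|_{-j}\lesssim\mathcal N_-.\tag{16}$$

Let $\Phi$ be $V$ or $\Phi_i$, and let $j$ be $m$ or $m'$ accordingly. Then
$$\widetilde\Phi'e=\sum_\beta d_\beta\partial^\beta e_0+\sum_\beta e_{d_\beta}\partial^\beta s+e_g .$$
The operator $\Phi'-\sum_\beta d_\beta\partial^\beta$ has order less than $j$, and $\|e_0\|_{-1}\le\mathcal N_-$. With (16), this gives
$$\|\widetilde\Phi'e-\Phi'e_0\|_{-j}\lesssim\mathcal N_-.\tag{17}$$
Estimate (13) follows from (9) and (17).

In $Z_i'e$, the variations of the coefficients of $B_i$ are bounded by (16). Using (17) as well, we find that in $L^2$
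$$Z_i'e=\Lambda^{-m'}B_i\Lambda^me_v-\Lambda^{-m'}\Phi_i'e_0+O(\mathcal N_-).$$
Now (10) gives (14).

For (15), consider the three cases in the definition of $Y_a$. In the first, $\|\partial^\alpha e_0\|_{-\lambda_a}\le\|e_0\|_{-\theta}$.

In the second, $Y_a'e$ consists of $\Lambda^{-2}e_a$, an operator of order $h$ applied to $e_0$, and operators of order $-1$ applied to the variations of the coefficients of $\varphi_i'$. Each is $O(\mathcal N_-)$ in $H^{-\lambda_a}$, by $\lambda_a\ge h+\theta$ and (16) with $j=h+1$.

In the third, $Y_a'e=y_be_c+y_ce_b$ and $\lambda_a\ge\max(\lambda_b,\lambda_c)+\theta$. ∎

**Theorem 1.** *Equation (1) has a stable, nondegenerate quadratic lifting if and only if it satisfies an energy estimate.*

*Proof.* Suppose that such a lifting exists. Then $R=\mathcal T'$ lies in $\mathcal P^0$ and is bounded below. Differentiate the identity $Q(\mathcal T(s))=\mathcal T'(s)F(s)$ and use (2). This gives $Q'(\mathcal T(s))R\equiv RF'$ modulo $\mathcal P^0$. Taking $e=R\xi$ in (5) proves (6).

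Conversely, assume (6) and take the lifting (11)–(12). By (9), $\|\xi\|\lesssim\|v'\xi\|+\|\xi\|_{-1}$. Interpolation gives $\|\xi\|\lesssim\|v'\xi\|+\|\xi\|_{-k}$, so the lifting is nondegenerate.

The squared $L^2$ norm of the perturbation of $w$ is
$$|e|^2=\|e_v\|^2+\sum_{a=0}^n\|e_a\|_{-k}^2 .$$
Let $I$ be the corresponding inner product of $e$ with the linearized right side of (11). This is the left side of (5), so we must show that $I\le C|e|^2$.

By the choice of $k$, we have $\|q_a'e\|_{-k}\lesssim\mathcal N$. By Lemma 3, up to errors of size $O\big((\mathcal N+|e|)(\mathcal N_-+|e|)\big)$, the three lines of (11) contribute
$$\langle RF'e_0,e_v\rangle-\langle\Lambda^2\nu,e_v\rangle,\qquad
\langle\Lambda^2\nu,Re_0\rangle-\langle\nu,RF'e_0\rangle,\qquad
-\sum_{a\ge1}\|e_a\|^2_{-\lambda_a}.$$
Since $e_v=Re_0+\nu$, the first two contributions add up to
$$\langle RF'e_0,Re_0\rangle-\|\nu\|_1^2.$$
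The energy estimate therefore gives
$$I\le L\|e_0\|^2-\|\nu\|_1^2-\sum_{a\ge1}\|e_a\|_{-\lambda_a}^2+C(\mathcal N+|e|)(\mathcal N_-+|e|).\tag{18}$$

We have $\|e_0\|\lesssim\|Re_0\|\le\|e_v\|+\|\nu\|$ and $\|\nu\|_{-k}\lesssim|e|$. Interpolating $\|\nu\|$ between $\|\nu\|_1$ and $\|\nu\|_{-k}$ yields
$$(L+1)\|e_0\|^2\le\|\nu\|_1^2+C|e|^2 .$$
Thus (18) becomes
$$I\le-\mathcal N^2+C(\mathcal N+|e|)(\mathcal N_-+|e|).$$
Finally, interpolation gives $\mathcal N_-\le\epsilon\mathcal N+C_\epsilon|e|$ for every $\epsilon>0$. Choose $\epsilon$ small and apply Young's inequality to obtain $I\le C|e|^2$. ∎

### 4.2. Prediction error

Fix a stable quadratic lifting, a bounded family $\mathcal B$, a final time $t_f$ and an integer $j\ge0$. Nondegeneracy is not needed in this section. For a solution $s$ of (1) on $[0,t_f]$ with values in $\mathcal B$, put $w=\mathcal T(s)$ and define
$$\eta^2=\frac1{t_f}\int_0^{t_f}\|(I-P_r)w\|^2dt,\qquad
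\operatorname{err}(s)=\sup_{0\le t\le t_f}\|s-\mathcal T^\dagger(w_r)\|_j .$$
We set $\operatorname{err}(s)=\infty$ if $w_r$ or $\mathcal T^\dagger(w_r)$ fails to exist on $[0,t_f]$.

**Lemma 4.** *For every $M\ge0$, with constants independent of $\mu$ and $r\ge1$,*
$$\|e\|_M\le C_M\sigma_r^{-1}\|e\|\ \ \text{if }P_re=e,\qquad
\sigma_{r+1}\le\varepsilon_r\le C_Mr^{-M},\qquad
\varepsilon_r\le C\sigma_r^{1/2}.$$

*Proof.* If $e=\sum_{i\le r}c_iu_i$, then $e=\int g(s)\mathcal T(s)\,d\mu$, where $g(s)=\sum_{i\le r} c_i\sigma_i^{-2}\langle\mathcal T(s),u_i\rangle$. We have $\|g\|_{L^2(\mu)}\le\|e\|/\sigma_r$, and $\mathcal T(\mathcal B)$ is bounded in $H^M$. This proves the first claim.

The second follows from the optimality of POD by comparison with spaces of trigonometric polynomials. The third follows from $\varepsilon_r^2\le\sigma_r\sum_{i>r}\sigma_i$ and the second. ∎

**Theorem 2.** *Let $b>0$ and $0<\delta<1/2$. There is $\eta_0>0$, independent of $\mu$, $r$ and $s$, such that*
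$$\eta\le\min(\eta_0,\sigma_r^{\,b})\quad\Longrightarrow\quad\operatorname{err}(s)\le\eta^{1-\delta}.$$

*Proof.* If $\eta=0$, then $w$ itself solves (3). Assume $0<\eta\le1$, and set $\kappa=\delta/3$ and $w^\perp=(I-P_r)w$. We claim that, for every $J$,
$$\|e\|_J\lesssim\eta^{-\kappa}\|e\|\ \ \text{if }P_re=e,\qquad \sup_t\|w^\perp\|_J\lesssim\eta^{1-\kappa}.\tag{19}$$

Lemma 4 gives $\|e\|_M\lesssim\eta^{-1/b}\|e\|$ for every $M$. Interpolation between $L^2$ and $H^M$, with $M$ large, proves the first bound.

By (1), every time derivative of $w$ is bounded in $L^2$, and so is every time derivative of $w^\perp$. Apply the Gagliardo–Nirenberg inequality on $[0,t_f]$ to $\langle w^\perp,u\rangle$ for unit vectors $u$. This gives $\sup_t\|w^\perp\|\lesssim\eta^{1-1/(2i)}$ for every integer $i\ge1$. Also $\|w^\perp\|_M\le\|w\|_M+\|P_rw\|_M\lesssim\eta^{-1/b}$. Interpolation with $i$ and $M$ large proves the second bound.

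Let $H$ be the homogeneous quadratic part of $Q$. For $J$ large, $\|Q'(w)f\|\lesssim\|f\|_J$ and $\|H(f)\|\lesssim\|f\|_J^2$. The error $e=w_r-P_rw$ satisfies $e(0)=0$ and
$$\frac{de}{dt}=P_r\big(Q'(w)(e-w^\perp)+H(e-w^\perp)\big).$$
As long as $\|e\|\le\eta^{1-2\kappa}$, stability and (19) imply
$$\frac12\frac d{dt}\|e\|^2\le L\|e\|^2+C\big(\eta^{1-\kappa}+\eta^{2-6\kappa}\big)\|e\|.$$
Since $\kappa<1/6$, Grönwall's inequality gives $\|e\|\le C\eta^{1-\kappa}$. For small $\eta$ this is strictly less than $\eta^{1-2\kappa}$. By continuity, the reduced solution exists and obeys the bound on all of $[0,t_f]$.

By (19), $\|w-w_r\|_J\lesssim\eta^{1-2\kappa}$ for every $J$. Sobolev embedding and the smoothness of $\chi$ give $\operatorname{err}(s)\le C\eta^{1-2\kappa}$. This is at most $\eta^{1-\delta}$ when $\eta$ is small. ∎

The side condition $\eta\le\sigma_r^b$ can be removed when the data are trajectories, sampled with the uniform measure on $[0,t_f]$. Let $\mathbb P$ be any probability measure on solutions with values in $\mathcal B$, and let $0<\delta<1/2$.

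**Corollary 1 (training error).** *Compute the POD from $\mathbb P$. There is $\varepsilon_*>0$, independent of $\mathbb P$ and $r$, such that $\varepsilon_r\le\varepsilon_*$ implies*
$$\mathbb P\big(\operatorname{err}(s)>\varepsilon_r^{1-\delta}\big)\le\varepsilon_r^\delta .$$
*For $N$ equally weighted trajectories, the error bound thus holds for all of them once also $\varepsilon_r^\delta<1/N$.*

*Proof.* The mean of $\eta^2$ is $\varepsilon_r^2$. By Markov's inequality, $\eta\le\varepsilon_r^{1-\delta/2}$ outside a set of probability at most $\varepsilon_r^\delta$. For small $\varepsilon_r$, Lemma 4 gives $\varepsilon_r^{1-\delta/2}\le\varepsilon_r^{3/4}\le\sigma_r^{1/4}$. Apply Theorem 2 with $b=1/4$ and with $\delta/2$ in place of $\delta$. ∎

**Corollary 2 (test error).** *Let $M\ge1$. Draw $N$ training trajectories and one test trajectory independently from $\mathbb P$. Retain the POD modes of the training data with $\sigma_i\ge N^{-M-1}$. For all large $N$, uniformly in $\mathbb P$, the model has dimension $r\le N^\delta$. With probability at least $1-N^{\delta-1}$, its error on the test trajectory is at most $N^{-M}$.*

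*Proof.* Put $\tau=N^{-M-1}$. The bound on $r$ follows from Lemma 4. For the error we use a leave-one-out argument for leverage scores, as in [20].

Let $\mathcal C_0$ be the time-averaged covariance of the lifted test trajectory, and let $\mathcal C_1,\dots,\mathcal C_N$ be those of the training trajectories. Define
$$S=N\tau^2I+\sum_{i=0}^N\mathcal C_i,\qquad l_i=\operatorname{tr}(\mathcal C_iS^{-1}).$$
Let $\bar\sigma_i$ be the singular values of all $N+1$ trajectories together. Lemma 4 gives
$$\sum_{i=0}^N l_i\le\sum_{i\ge1}\min(1,2\bar\sigma_i^2/\tau^2)\lesssim N^{\delta/2}.$$
The $l_i$ are identically distributed. Hence $l_0\le1/2$ with probability at least $1-N^{\delta-1}$ for large $N$.

On this event $\mathcal C_0\preceq S/2$, so $S\preceq2N(\tau^2I+\mathcal C)$. It follows that $S^{-1}\succeq(4N\tau^2)^{-1}(I-P_r)$, and therefore
$$\eta^2=\operatorname{tr}\big(\mathcal C_0(I-P_r)\big)\le2N\tau^2=2N^{-2M-1}.$$
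In particular $\eta\le\tau^{1/2}\le\sigma_r^{1/2}$. (If no mode is retained, Theorem 2 needs no side condition.) Apply Theorem 2 with an exponent loss smaller than $1/(2M+1)$. ∎

## 5. Results for hyperbolic systems

For first-order systems, the smoothing and damping in (11) can be avoided. Section 5.1 gives a local lifting for symmetrizable systems. Section 5.2 gives a pointwise one for the Euler equations and compares it with the lifting of [3].

### 5.1. Application to symmetrizable systems

Suppose that a lifted equation has the form
$$\partial_tw=\sum_j\hat A^j(w)\partial_jw+q(w),\tag{20}$$
where the matrices $\hat A^j$ are symmetric and affine in $w$, and $q$ is a polynomial of degree at most two. Integration by parts gives (5), with $L$ depending only on $\|w\|_{C^1}$.

**Proposition 1.** *Consider $\partial_ts=\sum_jA^j(s)\partial_js+f(s)$, and suppose that $R(s)$ is invertible and each $RA^jR^{-1}$ is symmetric. Assume that the entries of $A^j,f,R,R^{-1}$ are polynomials in a Noetherian chain $\varphi(s)$ that includes the components of $s$. Then the system has a stable quadratic lifting of the form (20), with $w$ a function of $s$ and $\nabla s$.*

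*Proof.* Let $z_i=R\,\partial_is$. Take as variables all $g$ and $gz_i$, where $g$ runs over the monomials in $\varphi$ of degree at most $K$. Differentiate the PDE and substitute $\partial_is=R^{-1}z_i$. This shows that
$$\partial_tg\qquad\text{and}\qquad\partial_t(gz_i)-\sum_jRA^jR^{-1}\partial_j(gz_i)$$
are polynomials of degree at most two in $z$ and of degree at most $K+c$ in $\varphi$, with $c$ independent of $K$. For $K\ge c$, each of their monomials is a product of two lifted variables. For $K$ large, the symmetric matrices $RA^jR^{-1}$ are affine in the variables $g$. ∎

### 5.2. Application to the Euler equations

For an ideal gas with heat capacity ratio $\gamma>1$, the nondimensional Euler equations are
$$D\rho=-\rho\,\nabla\!\cdot u,\qquad Dp=-\gamma p\,\nabla\!\cdot u,\qquad Du=-\frac{\nabla p}\rho,\qquad D=\partial_t+u\cdot\nabla .$$

#### 5.2.1. A complex sound speed

For isentropic flow, a multiple of the sound speed makes these equations quadratic and symmetric [21, 14]. Entropy gradients destroy this form. We recover it by giving the sound speed a phase.

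**Theorem 3.** *Let $\kappa=(\gamma-1)/2$, and define*
$$z_1+iz_2=\frac{\sqrt{2\gamma}}{\gamma-1}\sqrt{\frac p\rho}\;e^{i\vartheta},\qquad
\vartheta=\frac12\log\rho+\frac{\gamma-2}{2\gamma}\log p .$$
*In any dimension, the Euler equations become*
$$\begin{aligned}
Du+\kappa(z_1-z_2)\nabla z_1+\kappa(z_1+z_2)\nabla z_2&=0,\\
Dz_1+\kappa(z_1-z_2)\,\nabla\!\cdot u&=0,\\
Dz_2+\kappa(z_1+z_2)\,\nabla\!\cdot u&=0 .
\end{aligned}\tag{21}$$
*The map to $(u,z_1,z_2)$ is a diffeomorphism onto its image on $\{p>0,\ \rho_-<\rho<\rho_+\}$ whenever $\rho_->0$ and $\rho_+/\rho_-\le e^{2\pi\gamma/(\gamma-1)}$. On this set it is a stable, nondegenerate, pointwise quadratic lifting.*

*Proof.* Let $z=z_1+iz_2$. The equations for $\rho$ and $p$ give $D\log|z|=D\vartheta=-\kappa\nabla\!\cdot u$. Hence $Dz=-\kappa(1+i)z\,\nabla\!\cdot u$, which is the last two lines of (21). For the first line,
$$\kappa(z_1-z_2)\nabla z_1+\kappa(z_1+z_2)\nabla z_2
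=\kappa|z|^2\nabla(\log|z|+\vartheta)
=\kappa|z|^2\,\frac{\gamma-1}\gamma\,\frac{\nabla p}p=\frac{\nabla p}\rho .$$
System (21) has the symmetric form (20), so it is stable.

Finally, $|z|$ determines $p/\rho$, and $\vartheta=\frac{\gamma-1}\gamma\log\rho+\frac{\gamma-2}{2\gamma}\log(p/\rho)$. Thus $z$ determines $\rho$ and $p$ smoothly on the stated set. ∎

For air, $\gamma=7/5$, and the permitted density ratio is $e^{7\pi}>10^9$.

Because this map is invertible, the procedure of [3] for generating derivative data evaluates $Q$ exactly: it reverses the lifting, evaluates the original equations, and applies the chain rule. Suppose that these evaluations are exact, the projected snapshots lie in the range of the map, and the data matrix has full rank. Then Lift & Learn in the variables $(u,z_1,z_2)$, with no other change, obeys Theorem 2 and its corollaries.

#### 5.2.2. Divergence in the specific volume variables

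For $d=1$, the lifting used in [3] is $w=(u,p,\zeta)$ with $\zeta=1/\rho$. It satisfies
$$\partial_tw+A(w)\partial_xw=0,\qquad A(w)=\begin{pmatrix}u&\zeta&0\\\gamma p&u&0\\-\zeta&0&u\end{pmatrix}.$$

**Theorem 4.** *For this lifting there are a bounded family $\mathcal B$, a constant $c>0$, and probability measures $\mathbb P_n$ on solutions $[0,1]\to\mathcal B$ with the following property. As $n\to\infty$, the POD truncation error $\varepsilon_7$ tends to zero. Yet, with $\mathbb P_n$-probability at least $1/3$, the seven-mode model has $\|w-w_7\|\ge c$ at some time in $[0,1]$.*

*Proof.* We construct solutions $W(x,t)$ for $0\le t\le n$ and then pass to $W(nx,nt)$. This rescaling commutes with POD and with Galerkin projection. Let $n$ be large, put $a=e^{-\sqrt n}$, and take the linearly independent constant states
$$\bar w_0=\big(0,\tfrac1{10\gamma},1\big),\qquad \bar w_1=\big(0,\tfrac4\gamma,1\big),\qquad \bar w_2=\big(1,\tfrac1{4\gamma},1\big).$$

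*The data.* The field $W_0=\bar w_0+a^2(0,0,1)\cos x$ is a steady solution. The matrix $A(w)$ has eigenvalue $\lambda=u+\sqrt{\gamma p\zeta}$ with eigenvector $(1,q,-1/q)$, where $q=\sqrt{\gamma p/\zeta}$. For $i=1,2$, let $\Gamma_i$ be the integral curve of this eigenvector field with $\Gamma_i(0)=\bar w_i$. Let $W_i=\Gamma_i(\omega)$ be the simple wave defined by
$$\omega=a\cos\big(x-\lambda(\Gamma_i(\omega))t\big).$$
Since $an\to0$, this wave is smooth up to time $n$, and each spatial derivative of $\omega$ is $O(a)$. Moreover,
$$W_i=\bar w_i+a\,r_i\cos\big(x-\lambda(\bar w_i)t\big)+O(a^2n),\qquad r_1=(1,2,-\tfrac12),\quad r_2=(1,\tfrac12,-2).$$
Since $an^j\to0$ for every $j$, the rescaled solutions lie in one bounded family. Let $\mathbb P_n$ choose one of the three solutions with equal probability and translate it uniformly in $x$.

*The basis.* By translation invariance, the covariance is block diagonal with respect to wavenumber. Its constant block tends to a positive definite matrix. Identify $\operatorname{Re}(ze^{ix})$ with $z\in\mathbb C^3$. The block of wavenumber one is Hermitian, and after division by $a^2$ it tends to a positive multiple of $r_1r_1^\top+r_2r_2^\top$. The remaining blocks have total trace $O(a^4n^2)=o(a^2)$.

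The first seven modes therefore span the fields
$$\bar w+\operatorname{Re}(ze^{ix}),\qquad \bar w\in\mathbb R^3,\quad z\in\Pi_n,$$
where the complex plane $\Pi_n$ tends to $\Pi=\operatorname{span}(r_1,r_2)$. Also $\varepsilon_7=o(a)$.

*The reduced dynamics.* Products of two fields of wavenumber one contain only wavenumbers zero and two. Writing $\Pi_n$ also for the orthogonal projector, the Galerkin equation for $z$ is therefore
$$\frac{dz}{dt}=-i\,\Pi_nA(\bar w(t))\,z .$$
In the orthonormal basis $(4,5,-5)/\sqrt{66}$, $(0,1,1)/\sqrt2$ of $\Pi$, the compression of $A(\bar w_0)$ is
$$\begin{pmatrix}7/11&4/\sqrt{132}\\-18/(5\sqrt{132})&0\end{pmatrix}.$$
Its trace is $7/11$ and its determinant is $6/55$. Since $49/121<24/55$, its eigenvalues are $\alpha\pm i\beta$ with $\beta>0$.

Identify $\Pi_n$ with $\Pi$ by isometries that tend to the identity. Let $z_\pm$ be the coordinates in a complex conjugate pair of eigenvectors, and put $G=|z_+|^2-|z_-|^2$. For the limiting matrix, $dG/dt=2\beta(|z_+|^2+|z_-|^2)$.

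Suppose that the reduced solution for $W_0$ stays within distance $c$ of $W_0$ up to time $n$. If $c$ is a sufficiently small constant and $n$ is large, then
$$\frac{dG}{dt}\ge\beta\big(|z_+|^2+|z_-|^2\big)\ge\beta G .$$
The vector $z(0)/a^2$ tends to the nonzero real vector $\Pi(0,0,1)$, so $G(0)=o(a^4)$. On $[0,1]$ we have $|z|\gtrsim a^2$, and hence $G(1)\gtrsim a^4$. It follows that
$$G(n)\gtrsim e^{-4\sqrt n}e^{\beta(n-1)}\to\infty .$$
This contradicts the boundedness of $z$. The same argument applies to every translate of $W_0$. ∎

Corollary 1 thus fails for the specific volume lifting. It holds for these same ensembles in the variables of Theorem 3.

## 6. Conclusions

Two exact quadratic liftings of the same PDE can behave differently after projection. We have shown that a stable, nondegenerate lifting exists precisely when the PDE satisfies an energy estimate, and that stability turns small projection errors into small prediction errors. Quadratic reduced models are therefore sufficient for convergent, data-based approximation of this whole class of equations. For the Euler equations, a pointwise change of variables is all that is required.

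The results concern smooth periodic solutions on a fixed time interval, and they do not account for discretization error. They apply to a learned model when its data identify the Galerkin operators. The general lifting (11) may be large and stiff, and we have not tested it numerically. It remains open whether every symmetrizable system with local coefficients has a stable lifting that is pointwise, how few variables a stable lifting requires, and how to treat boundaries and shocks.
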